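\documentclass[conference,compsoc]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\stealth}{{\upshape\scshape Stealth}}
\newcommand{\Race}{\mathrm{Race}}
\newcommand{\Ideal}{\mathrm{IdealRace}}

\begin{document}

\title{Two Thresholds per Token:\\ A Short Security Proof for STEALTH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fleshman's \stealth{} hides a message in the noise of an exponential race that samples tokens from a language model. Its security theorem bounds a warden's advantage by two pseudorandomness terms plus $T\delta$, where $T$ counts tokens and $\delta$ is the probability that the finite-precision race picks a different token from the exact one. Most of the work in the original proof goes into bounding $\delta$. We give a short, self-contained proof of the theorem, including this bound. One integral shows that the exact race is almost always won by a margin that arithmetic errors cannot close. A union bound over two thresholds per token shows that the margin survives rounding the noise to 64 bits. For a vocabulary $V$ and log scores accurate to $\eta$, this gives $\delta \le 2^{-64}|V| + 2\eta$, with no tuning parameter or side condition. The bound is always smaller than the original one, by a factor of about 70 at the scheme's reported parameters.
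\end{abstract}

\section{Introduction}
\label{sec:intro}

A censor who cannot read a message can still punish the act of sending it. Steganography answers this threat by placing the message inside content that would have been sent anyway. Text from a language model (LM) is a convenient carrier, because its distribution is explicit and a sender can hope to prove that its output follows that distribution. Such a proof is most useful when it covers the sampler that is actually run, with its finitely many random bits and its floating-point arithmetic.

Fleshman's \stealth{}~\cite{fleshman} comes with a proof of this kind. The scheme samples by an \textit{exponential race}: token $i$, of probability $p_i$, receives the score $-\ln(1-U_i)/p_i$ for a pseudorandom uniform $U_i$, and the lowest score wins. The cryptographic part of the proof is standard. The difficult part is to show that rounding rarely changes the winner. Rounding $U_i$ can move a score very far, either because $p_i$ is tiny or because $U_i$ is close to $1$. The original argument estimates these movements, which requires conditioning on the winner and its score, excluding three kinds of exceptional event, and computing truncated exponential moments.

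We avoid estimating how far any score moves. It is enough to know whether a score crosses a threshold set by the \emph{other} tokens. However steep the map from $U_i$ to its score, such a crossing confines $U_i$ to an interval no longer than the rounding error. Two thresholds per token then let us round first the losers and then the winner, with the winner's margin intact. Using this observation, we:

\begin{itemize}
    \item Prove the security theorem of \stealth{}~\cite[Theorem~1]{fleshman} in full, for the same adaptive wardens and stopping rules, without using any lemma from that paper; and
    \item Replace its finite-precision analysis~\cite[Lemma~3]{fleshman} with one integral and a union bound, which also yield a smaller error term.
\end{itemize}

\section{Background and Related Work}
\label{sec:background}

We begin with the security framework and the existing proof, and then identify the earlier ideas behind the two halves of our finite-precision argument.

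\textbf{Provably secure steganography.} Hopper, Langford, and von Ahn~\cite{hopper} define security against a warden who selects the hidden messages. Meteor~\cite{meteor} and Discop~\cite{discop} achieve computational security on LM text by sampling with pseudorandom coins, as do the undetectable watermarks of Christ, Gunn, and Zamir~\cite{christ}. Proofs in this area replace those coins by random ones and recognize the result as honest sampling. Our reduction follows this pattern, with the same replacements and final coupling as Fleshman's. We claim no new idea in that part.

\textbf{The original proof.} The only earlier proof we know for \stealth{} is the one in~\cite{fleshman}, which rests on three lemmas and a corollary. Its finite-precision lemma uses the joint law of the winner, the winning score, and the losers' overshoots. It bounds the width of each rounding cell in score space, restricts to a good event defined by a cutoff $a$, refines the width bound on that event, and averages. None of these steps is needed here.

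\textbf{The exponential race.} Exactness of the race is classical and is also known as the Gumbel-max trick~\cite{yellott,maddison}. Daliri, Musco, and Suresh~\cite{daliri} compute the probability that two races with shared noise agree, and our Lemma~\ref{lem:race} is the same standard calculation with a margin inserted. Vukojevic et al.~\cite[Lemma~1]{vukojevic} control perturbations of the logits through the gap between the two best scores, which is how we treat arithmetic error. Both analyses assume continuous noise. They do not cover discretization, whose effect on a log score depends on the noise and is unbounded.

\textbf{Threshold arguments.} Comparing one random weight with a threshold determined by all the others is the idea behind the isolation lemma of Mulmuley, Vazirani, and Vazirani~\cite{mvv}. Beier and V\"ocking~\cite{beier} extend it to bound the gap between the best and second-best solutions of a random optimization problem, and use the gap to justify rounding the coefficients. We borrow the threshold idea. Our contribution is the choice of two thresholds that handles discretization in the race with no bound on the scores or their errors.

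\section{Threat Model and Goals}
\label{sec:threat}

We keep the setting of~\cite{fleshman}. A sender and a receiver share a uniform key $K$. To send a payload, the sender posts one or more LM texts, with prompts determined by a public policy from a starting context and the earlier texts. A passive warden reads these texts. It knows the model and the implementation, and may pick payloads and contexts in response to what it has seen. Only $K$ is hidden from it.

Our goal is to show that this warden cannot tell the sender from an honest user of the same model. Whether the receiver decodes successfully is a separate question, studied experimentally in~\cite{fleshman}, and plays no role in the theorem.

\section{STEALTH}
\label{sec:design}

We recall the parts of Fleshman's sender that matter for security. Section~\ref{sec:race} describes how noise becomes a token, and Section~\ref{sec:noise} describes where the noise comes from.

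\subsection{Exponential Race}
\label{sec:race}

On a given context, the sender's model computes log-probabilities $\ell$ over a finite vocabulary $V$, which contains an end-of-text token \textsc{end}. Let $p_i = e^{\ell_i}/\sum_j e^{\ell_j}$. Tokens with $p_i=0$ take no part in the race, and we omit them from all minima and comparisons.

Let $\omega = 2^{-64}$ and let $U_i$, $i\in V$, be independent and uniform on $[0,1)$. Then the $W_i = \lfloor U_i/\omega\rfloor$ are independent uniform 64-bit words, and the midpoint $\hat U_i = (W_i+\tfrac12)\omega$ satisfies $|\hat U_i - U_i| \le \omega/2$. Define the exact and rounded scores
\[
X_i = \frac{-\ln(1-U_i)}{p_i}, \qquad \hat X_i = \frac{-\ln(1-\hat U_i)}{p_i}.
\]
The ideal sampler is $\Ideal(\ell,U) = \argmin_i X_i$. The implemented sampler $\Race(\ell,W)$ computes each log score $\ln(-\ln(1-\hat U_i)) - \ell_i$ to within an additive error $\eta$ and returns a token with the smallest computed value. We assume nothing else about the errors or about tie-breaking. The per-token disagreement probability is
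\[
\delta = \sup_\ell\, \Pr[\Race(\ell,W) \ne \Ideal(\ell,U)].
\]

\subsection{Keyed Noise}
\label{sec:noise}

For a message with nonce $\nu$, the sender derives a message key by applying HMAC-SHA256 under $K$ to $\nu$. It generates each token as $\Race(\ell,W)$, reading $W_i$ from ChaCha20 under the message key at the \textit{label} $(t,s,\kappa(i))$. Distinct labels address disjoint 64-bit pieces of the ChaCha20 output.

The value $s$ is computed from the payload and the text so far by a spinal code~\cite{spinal}, whose details we will not need. The map $\kappa$ is injective on $V$. It is the identity in the basic scheme and is derived from token bytes in the cross-family variant. The position $t$ runs on across all texts of a message and strictly increases with every token, as the proof in~\cite{fleshman} also requires. This applies to \textsc{end} too, even though it is not posted. Otherwise a text could begin with the noise that ended its predecessor.

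After each text, a stopping rule decides whether to write another. The sender may also run the keyed decoder on its own output as a \textit{decodability check}. Such a check can affect the posted texts only through the stopping rule.

\section{Security Analysis}
\label{sec:security}

We state the definition, the theorem, and the two lemmas that support it. Appendix~\ref{app:proofs} contains all three proofs.

\subsection{Security Definition}

An \emph{honest conversation} follows the public prompt policy and draws every token from the distribution $p$ of its context. The following game is that of~\cite[Definition~1]{fleshman}, after~\cite{hopper}.

\begin{definition}[Security]
\label{def:security}
A warden $A$ adaptively submits queries, each consisting of a payload, a previously unused nonce, and a starting context. The oracle $O_S$ answers with the sender's texts. The oracle $O_H$ answers with an honest conversation, ended by the same stopping rule. The advantage of $A$ is
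\[
\mathrm{Adv}(A) = \bigl|\Pr[A^{O_S}=1] - \Pr[A^{O_H}=1]\bigr|.
\]
\end{definition}

Let $\epsilon_{\mathrm{HMAC}}(q)$ and $\epsilon_{\mathrm{ChaCha}}(r)$ bound the advantage in distinguishing HMAC-SHA256 and the ChaCha20 block function from random functions, with $q$ and $r$ evaluations respectively. As usual, these pseudorandom function (PRF) bounds are taken over distinguishers with enough time to run $A$ and the sender.

\subsection{Security Theorem}

For $\lambda \ge 1$, say that token $i$ \emph{wins by a factor} $\lambda$ if $\lambda X_i < X_j$ for all $j \ne i$. The next lemma is the only fact about exponential variables that we use.

\begin{lemma}[Race with a margin]
\label{lem:race}
Token $i$ wins by a factor $\lambda$ with probability $p_i/(p_i + \lambda(1-p_i))$. Consequently $\Ideal(\ell,U)$ has distribution $p$, and some token wins by a factor $\lambda$ with probability at least $1/\lambda$.
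\end{lemma}

\begin{theorem}[Security]
\label{thm:main}
Suppose both oracles use the same stopping rule and that the rule makes no use of the key, as when the number of texts is fixed. If $A$ makes at most $q$ queries, the answers contain at most $T$ tokens in all, and each message takes at most $r$ ChaCha20 evaluations, then
\[
\mathrm{Adv}(A) \le \epsilon_{\mathrm{HMAC}}(q) + q\,\epsilon_{\mathrm{ChaCha}}(r) + T\delta.
\]
Moreover, $\delta \le |V|\omega + 2\eta$.
\end{theorem}

The displayed inequality is~\cite[Theorem~1]{fleshman}. It holds for both choices of $\kappa$, since the proof uses only that labels do not repeat within a message. The bound on $\delta$ is the subject of the next lemma.

\subsection{Finite-Precision Error}
\label{sec:fp}

The two sources of error contribute one term each: discretizing the noise costs $|V|\omega$, and inexact arithmetic costs $2\eta$.

\begin{lemma}[Floating-point race]
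\label{lem:fp}
For every $\ell$ and every $\eta \ge 0$,
\[
\Pr[\Race(\ell,W) \ne \Ideal(\ell,U)] \le |V|\omega + 2\eta.
\]
\end{lemma}

\textbf{Comparison with the original bound.} For the same implementation and the same joint law of $U$ and $W$, Fleshman~\cite[Lemma~3]{fleshman} obtains
\[
(6+2e)\,a\,|V|\omega + 8|V|\omega + e^{-a} + \tfrac32\rho,
\]
where $\rho = e^{2\eta}-1$ and $a>0$ must satisfy $\rho(a+\tfrac12)\le\tfrac14$. Since $2\eta \le \rho$, Lemma~\ref{lem:fp} implies this bound for every $a$. With the values reported there, $|V| \le 2^{18}$ and $\eta = 3\times10^{-14}$, we get $\delta < 7.5\times10^{-14}$ in place of $5.2\times10^{-12}$. Over a million messages of 300 tokens, the bound on $T\delta$ falls from about $1.6\times10^{-3}$ to under $2.3\times10^{-5}$.

\section{Conclusion}

The security of \stealth{} follows from three facts. Its labels never repeat, so its noise is indistinguishable from fresh randomness. The exact race samples from the model and almost always has a clear winner. Rounding rarely carries a score across a threshold set by the other scores, so the clear winner is also the implementation's winner. Arguing through thresholds removes the analytic estimates from the original proof and improves its conclusion.

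\appendices
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
The $X_j$ are independent with $\Pr[X_j > x] = e^{-p_j x}$, so $i$ wins by a factor $\lambda$ with probability
\[
\int_0^\infty p_i e^{-p_i x}\, e^{-\lambda(1-p_i)x}\,dx = \frac{p_i}{p_i+\lambda(1-p_i)}.
\]
This equals $p_i$ when $\lambda=1$ and is always at least $p_i/\lambda$. The events for different $i$ are disjoint, so their union has probability at least $1/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A stopping rule that makes no use of the key ignores the decodability checks, so delete them. The sender then reads no label twice within a message, because $t$ increases and $\kappa$ is injective.

Replace HMAC-SHA256 under $K$ by a random function. The nonces are distinct, so the message keys become independent and uniform. Then, one message at a time, replace ChaCha20 under the message key by an independent random function. Each replacement is a PRF game, in which the distinguisher simulates $A$ and the sender and uses its own oracle for the function being replaced. Together they change the probability that $A$ outputs $1$ by at most $\epsilon_{\mathrm{HMAC}}(q) + q\,\epsilon_{\mathrm{ChaCha}}(r)$.

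Since no label repeats, the resulting oracle generates its $n$th token as $\Race(\ell,W^n)$, where $\ell$ comes from the current context and $W^n$ is a fresh vector of uniform words. Obtain $W^n$ from a fresh uniform vector $U^n$ as in Section~\ref{sec:race}. By Lemma~\ref{lem:race}, the same oracle with $\Ideal(\ell,U^n)$ in place of $\Race(\ell,W^n)$ is $O_H$. Run $A$ against both, sharing the $U^n$ and all other coins. The runs are identical until the two races first disagree. The history before token $n$ determines $\ell$ and is independent of $U^n$, so the first disagreement occurs at token $n$ with probability at most $\delta$. The runs therefore differ with probability at most $T\delta$. This proves the inequality, and Lemma~\ref{lem:fp} bounds $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
We may assume that at least two tokens take part. Let $\lambda = e^{2\eta}$, and give each token $j$ the thresholds
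\[
\alpha_j = \lambda \min_{k\ne j} X_k, \qquad \beta_j = \lambda^{-1}\min_{k\ne j}\hat X_k,
\]
neither of which depends on $U_j$.

\emph{Rounding rarely crosses a threshold.} Each of the implications
\begin{align}
X_j > \alpha_j &\;\Longrightarrow\; \hat X_j > \alpha_j, \label{eq:loser}\\
X_j < \beta_j &\;\Longrightarrow\; \hat X_j < \beta_j \label{eq:winner}
\end{align}
fails with probability at most $\omega/2$. Indeed, fix $U_k$ for all $k\ne j$ and put $u = 1-e^{-p_j\alpha_j}$. Failure of~\eqref{eq:loser} means $\hat U_j \le u < U_j$, which places $U_j$ in $(u,\,u+\omega/2]$. Likewise, with $v = 1-e^{-p_j\beta_j}$, failure of~\eqref{eq:winner} means $U_j < v \le \hat U_j$, which places $U_j$ in $[v-\omega/2,\,v)$. By Lemma~\ref{lem:race} and a union bound, except with probability
\[
|V|\omega + 1 - 1/\lambda \;\le\; |V|\omega + 2\eta,
\]
both implications hold for every $j$ and some token $i$ wins by a factor $\lambda$. We show that both races then return $i$. For the ideal race this is immediate.

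\emph{Round the losers, then the winner.} For every $j \ne i$ we have $X_j > \lambda X_i = \alpha_j$, so~\eqref{eq:loser} gives $\hat X_j > \lambda X_i$. These inequalities say that $X_i < \beta_i$, so~\eqref{eq:winner} gives $\hat X_i < \beta_i$. That is,
\[
\ln \hat X_i + 2\eta < \ln \hat X_j \quad\text{for all } j \ne i.
\]
Up to a common additive constant, the computed log scores are within $\eta$ of the $\ln\hat X_j$. Token $i$ therefore has the strictly smallest computed score, and $\Race(\ell,W) = i$.
\end{proof}

\end{document}
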